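\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\title{A short proof of the spectral expansion of word2vec}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jaffe, Kluger, Lindenbaum, Patsenker, Peterfreund and Steinerberger (2020) proved that, on vectors with entries of size $n^{-1/2}$, the word2vec functional agrees with a regularized spectral objective up to an error $\mathcal O(n^{-1})$. We derive their theorem from one chain of three elementary inequalities, without expanding the logarithm. The proof gives explicit constants, requires only bounded Euclidean norms, and works in every embedding dimension. A separate short argument removes the logarithmic factor from their bounds on the size of a maximizer.
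\end{abstract}

\section{Introduction}

Word2vec \cite{mikolov} turns a table of affinities between $n$ words and $n$ contexts into numerical representations of both. In the formulation of Jaffe \textit{et al.} \cite{jaffe}, the table is a matrix $P\in\mathbb R^{n\times n}$, and the representations $w,v\in\mathbb R^n$ are chosen to maximize
\[
L(w,v)=\langle w,Pv\rangle-\sum_{i=1}^n\log\Big(\sum_{j=1}^n e^{w_iv_j}\Big).
\]
The main theorem of \cite{jaffe} compares $L$ near the origin with
\[
S(w,v)=\Big\langle w,\Big(P-\frac1n\mathbf 1\Big)v\Big\rangle-n\log n,
\]
where $\mathbf 1$ is the all-ones matrix. Maximizing $S$ over unit vectors is a singular value problem, so the comparison ties word2vec to a spectral method.

Our starting point is that the difference
\begin{equation}\label{eq:gap}
S(w,v)-L(w,v)=\sum_{i=1}^n\bigg[\log\Big(\frac1n\sum_{j=1}^n e^{w_iv_j}\Big)-\frac1n\sum_{j=1}^n w_iv_j\bigg]
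\end{equation}
is a sum of gaps in Jensen's inequality. For the theorem it is enough to bound these gaps, and concavity of the logarithm bounds them on both sides.

\section{Motivation and Related works}

The proof in \cite[\S4]{jaffe}, the only earlier one we know of, computes \eqref{eq:gap} asymptotically. It expands the exponential and the logarithm to second order, substitutes one series into the other, simplifies the resulting square, and finally estimates and discards that square. Remainders are carried through each step. In the proof below, the series for the logarithm is replaced by $\log y\le y-1$. No series are composed, and the square never appears.

The inequalities we use are classical. Combining $\log y\le y-1$ with a quadratic bound on $e^t$ is the usual first step towards the inequalities of Bennett and Bernstein \cite[Chapter 2]{blm}, and we take the device from there. Our contribution is to observe that this step and Jensen's inequality already give the whole theorem. One could instead quote Hoeffding's lemma \cite{hoeffding}, which bounds \eqref{eq:gap} by $\frac12\|w\|^2\|v\|_\infty^2$. That would move the work into the lemma, and the bound does not decay with $n$ when only the Euclidean norms are controlled.

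Two later works study related approximations. Harker and Bhaskara \cite[Proposition 3.3]{harker} show that the softmax matrix is close to $\frac1n\mathbf 1$ on a small Euclidean ball, and use this to linearize gradient descent for DeepWalk. Karkada \textit{et al.} \cite{karkada} analyze the quartic Taylor approximation of the negative sampling loss, which is a different functional. Our proofs do not rely on any of the works cited.

\section{Results}

The spectral expansion is stated in \S3.1. In \S3.2 we give an independent bound on maximizers. The proofs are in \S4, examples showing sharpness are in \S5, and \S6 treats higher dimensions. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\lesssim$ for an inequality up to a constant independent of $n$. As in \cite{jaffe}, the constant in $\mathcal O(\cdot)$ may depend on the constants in the hypothesis.

\subsection{First order approximation for bounded data}

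Set
\[
M=\max_{i,j}|w_iv_j|,\qquad
Q=\frac1n\sum_{i,j=1}^n\frac{w_i^2v_j^2}{2}=\frac{\|w\|^2\|v\|^2}{2n}.
\]

\begin{theorem}[Spectral Expansion]\label{thm:main}
For every $P\in\mathbb R^{n\times n}$ and all $w,v\in\mathbb R^n$,
\begin{equation}\label{eq:main}
0\le S(w,v)-L(w,v)\le e^MQ.
\end{equation}
Consequently, if $\|w\|\|v\|\lesssim1$, and in particular if $\|w\|_\infty,\|v\|_\infty\lesssim n^{-1/2}$, then
\begin{equation}\label{eq:expansion}
L(w,v)=\langle w,Pv\rangle-\frac1n\Big(\sum_{i=1}^nw_i\Big)\Big(\sum_{j=1}^nv_j\Big)
-\frac1n\sum_{i,j=1}^n\frac{w_i^2v_j^2}{2}-n\log n+\mathcal O(n^{-1}).
\end{equation}
\end{theorem}

The case $\|w\|_\infty,\|v\|_\infty\lesssim n^{-1/2}$ of \eqref{eq:expansion} is exactly \cite[Theorem 3.1]{jaffe}. The Euclidean hypothesis also admits vectors concentrated on a few entries.

Here, as in the original statement, the quartic term $Q$ is itself $\mathcal O(n^{-1})$. The error in \eqref{eq:expansion} can be as large as this term (see \S5.1). To separate the two, one has to center $v$.

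\begin{corollary}[The quartic term]\label{cor:second}
Let $v_\circ$ be obtained from $v$ by subtracting its mean from each entry, and let $M_\circ,Q_\circ$ be the values of $M,Q$ at $(w,v_\circ)$. Then
\[
e^{-2M_\circ}Q_\circ\le S(w,v)-L(w,v)\le e^{M_\circ}Q_\circ .
\]
In particular, if $\|w\|_\infty,\|v\|_\infty\lesssim n^{-1/2}$, then $L=S-Q_\circ+\mathcal O(n^{-2})$.
\end{corollary}

The last formula appears, in expanded form, as an intermediate step in \cite[\S4]{jaffe}. It is not needed for Theorem \ref{thm:main}. We include it to show that the finer information in the original proof is also recovered.

\subsection{Optimal vectors have norm $\mathcal O(\sqrt n)$}

For the symmetric functional $L(w,w)$, Theorems 3.2 and 3.3 of \cite{jaffe} bound the squared norm of a maximizer by a multiple of $n\log n$. The removal of the logarithm is posed as a problem in \cite[\S3.3]{jaffe}. The next statement implies both theorems and removes it.

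\begin{theorem}[Boundedness]\label{thm:bound}
Let $c_n=\min\{\log n,\log(2e)\}$, and suppose that $L(w,w)\ge L(0,0)$, as holds for any maximizer of the symmetric functional.
\begin{enumerate}
\item[(a)] If $\|P\|<1$, then $\|w\|^2\le c_nn/(1-\|P\|)$.
\item[(b)] Let $P$ be row-stochastic, and let its restriction to vectors of mean zero have norm $s<1$. If $n^{-1/2}\big|\sum_iw_i\big|\le\frac{1-s}{3}\|w\|$, then $\|w\|^2\le\frac32c_nn/(1-s)$.
\end{enumerate}
\end{theorem}

\subsection{Outlook}

The expansion \eqref{eq:expansion} concerns vectors of bounded norm, while maximizers can have norm of order $\sqrt n$ (see \S5.3). Inequality \eqref{eq:main} remains true at that scale, but its right-hand side is then at least of order $n$. Like the original theorem, it therefore does not by itself show that a global maximizer is close to a singular vector of $P-\frac1n\mathbf 1$.

\section{Proofs}

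\begin{proof}[Proof of Theorem \ref{thm:main}]
For $t_1,\dots,t_n\in[-M,M]$,
\begin{equation}\label{eq:chain}
\frac1n\sum_{j}t_j
\;\le\;\log\Big(\frac1n\sum_je^{t_j}\Big)
\;\le\;\frac1n\sum_j\big(e^{t_j}-1\big)
\;\le\;\frac1n\sum_jt_j+\frac{e^M}{2n}\sum_jt_j^2 .
\end{equation}
The three steps are concavity of the logarithm, the bound $\log y\le y-1$, and Taylor's formula $e^t=1+t+\frac12e^\xi t^2$ with $|\xi|\le|t|$. Take $t_j=w_iv_j$ and sum over $i$. By \eqref{eq:gap}, the result is \eqref{eq:main}.

The remainder in \eqref{eq:expansion} is $Q-(S-L)$, a difference of two numbers in $[0,e^MQ]$. If $\|w\|\|v\|\le K$, then $M\le K$ and $Q\le K^2/(2n)$, so the remainder has absolute value at most $K^2e^K/(2n)$. The entrywise hypothesis is a special case, since $\|x\|\le\sqrt n\,\|x\|_\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:second}]
Adding a constant to all entries of $v$ leaves each bracket in \eqref{eq:gap} unchanged. The upper bound is therefore \eqref{eq:main} at $(w,v_\circ)$. For the lower bound, fix $i$ and put $t_j=w_i(v_\circ)_j$ and $y=\frac1n\sum_je^{t_j}\le e^{M_\circ}$. Since $\sum_jt_j=0$, Taylor's formula gives $y-1\ge\frac{e^{-M_\circ}}{2n}\sum_jt_j^2$. Hence
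\[
\log y\ge\frac{y-1}{y}\ge\frac{e^{-2M_\circ}}{2n}\sum_jt_j^2,
\]
and we sum over $i$. Under the entrywise hypothesis, $M_\circ\le2M\lesssim n^{-1}$ and $Q_\circ\le Q\lesssim n^{-1}$, so both bounds equal $Q_\circ+\mathcal O(n^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
We compare with the origin, as in \cite{jaffe}, but keep more than the diagonal term of each inner sum. Split the indices into the $p$ with $w_i\ge0$ and the $q=n-p$ with $w_i<0$, and order each class by decreasing $|w_i|$. If $i$ is the $k$-th index of its class, then $w_iw_j\ge w_i^2$ for the first $k$ indices $j$ of that class, so $\sum_je^{w_iw_j}\ge ke^{w_i^2}$. Therefore
\[
-n\log n\le L(w,w)\le\langle w,Pw\rangle-\|w\|^2-\log(p!\,q!).
\]
We have both $p!\,q!\ge1$ and $p!\,q!=n!/\binom np\ge(n/e)^n2^{-n}$. With the Cauchy--Schwarz inequality, this gives
\[
\|w\|^2-\|w\|\|Pw\|\le c_nn,
\]
and (a) follows. For (b), let $\tilde w$ be the orthogonal projection of $w$ onto the constant vectors. Then $P\tilde w=\tilde w$ and $\|\tilde w\|\le\frac{1-s}3\|w\|$, so
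\[
\|Pw\|\le\|\tilde w\|+s\|w-\tilde w\|\le\Big(1-\frac23(1-s)\Big)\|w\|.
\]
Inserting this in the previous inequality proves (b).
\end{proof}

\section{Examples}

\subsection{Constant vectors}
If $v$ is constant, then $L=S$ by \eqref{eq:gap}, and the remainder in \eqref{eq:expansion} equals $Q$. For $w=v=n^{-1/2}(1,\dots,1)$ this is $1/(2n)$, so the order of the error is optimal. The wider range $\|w\|_\infty,\|v\|_\infty\lesssim n^{-\varepsilon}$, with $\varepsilon>0$, is mentioned in \cite[\S4]{jaffe}. There \eqref{eq:main} bounds the remainder by $e^MQ\lesssim n^{1-4\varepsilon}$, and constant vectors again attain this order.

\subsection{Concentrated vectors}
Let $w=v=(a,0,\dots,0)$ with $a\ne0$ fixed. Theorem \ref{thm:main} applies although the entrywise hypothesis fails. Here $M=a^2$ and $Q=M^2/(2n)$, so
\[
\frac{S-L}{Q}=\frac{2n}{M^2}\bigg[\log\Big(1+\frac{e^M-1}{n}\Big)-\frac Mn\bigg]
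\longrightarrow\frac{2(e^M-1-M)}{M^2}\qquad(n\to\infty).
\]
Thus the factor multiplying $Q$ in \eqref{eq:main} must grow exponentially in $M$.

\subsection{Two clusters}
Let $n$ be even, let $\sigma\in\{-1,1\}^n$ have mean zero, and take $P=\frac1{2n}(\mathbf 1+\sigma\sigma^T)$, so that $\|P\|=\frac12$. At $w=\sigma/\sqrt2$,
\[
L(w,w)-L(0,0)=n\Big(\frac14-\log\cosh\frac12\Big)\ge\frac n8,
\]
because $\cosh x\le e^{x^2/2}$. On the other hand, $L\le S$ gives $L(w,w)-L(0,0)\le\frac12\|w\|^2$ for every $w$. A maximizer exists by Theorem \ref{thm:bound}(a) and compactness, and it must satisfy $\|w\|^2\ge n/4$. The order $n$ in that bound is therefore optimal.

\section{Multi-dimensional Embedding}

Let $W,V\in\mathbb R^{n\times d}$ have rows $w_i,v_j\in\mathbb R^d$, and define
\[
L(W,V)=\operatorname{Tr}(W^TPV)-\sum_{i=1}^n\log\Big(\sum_{j=1}^ne^{\langle w_i,v_j\rangle}\Big).
\]
Apply \eqref{eq:chain} with $t_j=\langle w_i,v_j\rangle$ and $M=\max_{i,j}|\langle w_i,v_j\rangle|$, and sum over $i$. This gives
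\[
0\le\operatorname{Tr}\Big(W^T\Big(P-\frac1n\mathbf 1\Big)V\Big)-n\log n-L(W,V)\le e^M\,\frac{\|WV^T\|_F^2}{2n}.
\]
Both $M$ and $\|WV^T\|_F$ are at most $\|W\|_F\|V\|_F$, and $\|WW^T\|_F=\|W^TW\|_F$. For $\|W\|_F\lesssim1$ we conclude that
\[
L(W,W)=\operatorname{Tr}\Big(W^T\Big(P-\frac1n\mathbf 1\Big)W\Big)-\frac{\|W^TW\|_F^2}{2n}-n\log n+\mathcal O(n^{-1}).
\]
This is the approximation stated in \cite[\S6]{jaffe}, now with an error bound that is uniform in $d$.

\end{document}
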